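# A Short Proof of the Prophet Inequality with Overbooking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\ell$-out-of-$k$ prophet problem, a decision maker accepts up to $k$ of a sequence of independent non-negative awards and is paid the best $\ell$ that she accepted. Ezra, Feldman and Nehama proved that a threshold computed from one sample per distribution has competitive ratio $1-\ell\cdot e^{-\Theta((k-\ell)^2/k)}$. We give a short proof of this theorem for the same algorithm. The proof charges every failure to the best $\ell$ entries of the samples and awards together. This also removes the factor $\ell$, giving the ratio $1-4e^{-(k-\ell)^2/(16k)}$.

We add two complements. For even $k-\ell$, our argument determines the algorithm's worst-case loss within a factor of $4$. For $k\ge 8\ell$, the factor $\ell$ can also be removed from the secretary guarantee of the same paper, after a shift in that algorithm's parameters.

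**Keywords:** prophet inequality; single sample; overbooking; secretary problem.

## 1 Introduction

A seller with $\ell$ items meets $n$ buyers, one at a time. She may hand out $k\ge\ell$ reservations, and must decide on each buyer before seeing the next. At the end she serves the $\ell$ most valuable buyers who hold reservations. Ezra, Feldman and Nehama [EFN18] introduced this *$\ell$-out-of-$k$* setting and asked how quickly the extra reservations bring her close to the optimum in hindsight. They answered the question in two frameworks.

*Prophet.* The values, called awards, are independent random variables. The main theorem of [EFN18] says that a single sample from each distribution suffices. With the $\frac{\ell+k}{2}$-th highest sample as a threshold, the seller loses at most a fraction $\ell\cdot e^{-\Theta((k-\ell)^2/k)}$ of the expected optimum.

*Secretary.* The values are fixed and arrive in random order. Here the fraction lost is at most $\ell e^{-\frac{k-8\ell}{2+2\ln\ell}}+e^{-k/6}$.

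In both frameworks the algorithm usually collects all of the best $\ell$ values. For secretaries this is enough, since the optimum is a constant. For prophets it is not, since the rare failures might occur exactly when the optimum is large. Most of the original proof is spent on this difficulty. We resolve it with one inequality.

### 1.1 The Model

Let $1\le\ell\le k\le n$ be integers. (If $n<k$, pad the input with zeros.) For a finite collection $S$ of non-negative numbers, $\mathrm{top}^\ell(S)$ is the largest sum of at most $\ell$ members of $S$. An algorithm irrevocably accepts at most $k$ awards as they arrive. Its payoff, denoted $\mathtt{ALG}$, is $\mathrm{top}^\ell$ of the accepted awards.

In the single-sample prophet setting, the samples $\mathbf s=(s_1,\dots,s_n)$ and the awards $\mathbf v=(v_1,\dots,v_n)$ are independent draws from an unknown product distribution $D=D_1\times\dots\times D_n$ on $\mathbb R_{\ge0}^n$. The algorithm sees $\mathbf s$ in advance. It has *competitive ratio* $\rho$ if, for every such $D$,
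$$\mathbb E[\mathtt{ALG}]\ge\rho\cdot\mathbb E[\mathrm{top}^\ell(\mathbf v)].$$

In the secretary setting there are no samples, $\mathbf v$ is an arbitrary fixed non-negative vector, and the expectation is over a uniformly random arrival order.

### 1.2 Our Results and Techniques

| Setting | Guarantee proved in [EFN18] | Guarantee proved here |
|---|---|---|
| Prophet, with the $\tau$-th highest sample as threshold | $1-4\ell e^{-d^2/(8k)}$ | $1-4e^{-(d+1)^2/(4k)}$ (Theorem 2.1) |
| Secretary, $k\ge8\ell$ | $1-\ell e^{-z}-e^{-k/6}$, for large $n$ | $1-e^{-z}-e^{-k/6}$ (Theorem 3.1) |

*Table 1. Competitive ratios. Here $\ell\le\tau\le k$, $d=\min(k-\tau,\tau-\ell)$ and $z=\frac{k-8\ell}{2+2\ln\ell}$.*

**Theorem [single-sample, prophet, positive result].** The single-sample algorithm of [EFN18] has competitive ratio $1-4e^{-(k-\ell)^2/(16k)}$.

Like [EFN18], we condition on the unordered pairs $\{s_i,v_i\}$ and bound the failure probability by counting coin tosses. These two short steps come from that paper, and we prove both in full.

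The proofs differ in the main step, which passes from probability to value. The original proof expands the payoff into $2n$ selection probabilities and sums by parts. It compares every partial sum with the prophet's, converts the additive errors into multiplicative ones at a cost of $2\ell$, and sums by parts again.

We replace all of this by considering $U$, the value of the best $\ell$ entries among the samples *and* the awards. No failure costs more than $U$. Given the pairs, $U$ is a constant, so it cannot be correlated with failure. Finally, $U$ is at most twice the prophet's conditional expected value.

The two remaining results are not used in the proof of the main theorem. The first shows that this crude estimate gives up little.

**Theorem [single-sample, prophet, tightness].** For even $k-\ell$, the worst-case fraction lost by this algorithm lies between $q$ and $4q$, for an explicit binomial tail $q$.

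**Theorem [secretary, positive result].** For $k\ge8\ell$, the secretary algorithm of [EFN18] with shifted cutoffs has competitive ratio $1-e^{-\frac{k-8\ell}{2+2\ln\ell}}-e^{-k/6}$.

### 1.3 Related Work

The closest work is [EFN18], whose Theorem 2.1 and Lemma 2.3 we reprove and strengthen. We know of no other proof of that theorem for general $\ell$ and $k$.

Azar, Kleinberg and Weinberg [AKW14] initiated the study of single-sample prophet inequalities. They already used the device of drawing two numbers per distribution and letting a coin decide which is the sample. Correa et al. [CCES20] study this experiment as the two-sided game of googol. The fact that pooling two copies of an instance at most doubles its expected optimum is folklore. Our contribution is to notice that this fact can replace the central computation of [EFN18].

Several special cases have been treated separately. For $k=\ell=1$, Rubinstein, Wang and Weinberg [RWW20] obtained the optimal ratio $1/2$ from a single sample, and Ezra [E24] gave a simpler analysis. Single-sample thresholds for $k=\ell\ge2$ were studied by Pashkovich and Sayutina [PS23] and by Nuti and Westbrook [NW24]. For $\ell=1$ and known distributions, Harb [H25] improved the bounds of Assaf and Samuel-Cahn [ASC00] and of [EFN18].

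## 2 $\ell$-out-of-$k$ Prophet Inequalities

### 2.1 Single-Sample Algorithm

We call the $2n$ samples and awards *entries*. The following algorithm, with an integer parameter $\tau$, is from [EFN18].

**Algorithm ($\mathtt{ALG}^\tau$).**

- **Offline:** Set $T$ to the $\tau$-th highest sample.
- **Online:** Accept each award above $T$, until $k$ awards have been accepted.

*Remark.* Ties are broken by a uniformly random permutation $\sigma$ of $[2n]$. The sample $s_i$ carries the label $\sigma(i)$, the award $v_i$ carries $\sigma(n+i)$, and equal numbers are compared by label. Thus the entries are strictly ordered even when $D$ has atoms. (The pseudocode in [EFN18] writes $\sigma(i)$ for both. We follow the analysis there, which breaks ties using all $2n$ coordinates.)

**Theorem 2.1.** *Let $\ell\le\tau\le k$ and $d=\min(k-\tau,\tau-\ell)$. For every product distribution $D$ on $\mathbb R^n_{\ge0}$ and every arrival order,*
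$$\mathbb E[\mathtt{ALG}^\tau]\ \ge\ \Big(1-4e^{-(d+1)^2/(4k)}\Big)\cdot\mathbb E[\mathrm{top}^\ell(\mathbf v)].$$
*In particular, $\tau=(\ell+k)/2$, rounded either way, gives competitive ratio $1-4e^{-(k-\ell)^2/(16k)}$.*

Let $X=(\{s_1,v_1\},\dots,\{s_n,v_n\})$ be the list of unordered pairs of labeled entries. Exchanging the two entries of any pair, along with their labels, preserves the joint distribution. So, given $X$, independent fair coins decide which entry of each pair is the award.

Let $N$ be the number of awards above $T$, and let $B$ be the event that $N<\ell$ or $N>k$. The only outside result we use is Hoeffding's inequality [H63]: if $S$ is a sum of at most $m$ independent fair $\pm1$ signs and $t>0$, then $\Pr[S\ge t]=\Pr[S\le-t]\le e^{-t^2/(2m)}$.

**Lemma 2.2.** $\Pr[B\mid X]\le 2e^{-(d+1)^2/(4k)}$.

*Proof.* Let $\Delta_m$ be the number of awards minus the number of samples among the $m$ highest entries. A pair with exactly one entry among these contributes a fair sign, and every other pair contributes $0$. So, given $X$, $\Delta_m$ is a sum of at most $m$ independent fair signs.

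The threshold $T$ is the $(\tau+N)$-th highest entry.

- If $N>k$, the $\tau+k-1$ highest entries exclude $T$. At most $\tau-1$ of them are samples, so $\Delta_{\tau+k-1}\ge k-\tau+1\ge d+1$.
- If $N<\ell$, the $\tau+\ell-1$ highest entries include $T$. At least $\tau$ of them are samples, so $\Delta_{\tau+\ell-1}\le\ell-1-\tau\le-(d+1)$.

Both sums have at most $2k$ signs, so each case has probability at most $e^{-(d+1)^2/(4k)}$. ∎

*Proof of Theorem 2.1.* Let $U$ be the sum of the $\ell$ highest of all $2n$ entries. Outside $B$, the algorithm accepts every award above $T$, and these include the $\ell$ highest awards. Since $\mathrm{top}^\ell(\mathbf v)\le U$, in every arrival order
$$\mathtt{ALG}^\tau\ \ge\ \mathrm{top}^\ell(\mathbf v)-U\cdot\mathbf 1_B. \tag{1}$$

Splitting the summands of $U$ into samples and awards gives $U\le\mathrm{top}^\ell(\mathbf s)+\mathrm{top}^\ell(\mathbf v)$. Given $X$, the number $U$ is a constant, and $\mathbf s$ and $\mathbf v$ have the same distribution. Hence $U\le2\,\mathbb E[\mathrm{top}^\ell(\mathbf v)\mid X]$, and (1) yields
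$$\mathbb E[\mathtt{ALG}^\tau\mid X]\ \ge\ \big(1-2\Pr[B\mid X]\big)\cdot\mathbb E[\mathrm{top}^\ell(\mathbf v)\mid X]. \tag{2}$$

Apply Lemma 2.2 and average over $X$. For the last claim, either rounding gives $d+1\ge(k-\ell)/2$. ∎

This completes the proof of the main theorem. Since (2) holds for each $X$, we also obtain the statement for fixed pairs in [EFN18, Lemma 2.3]. Since (1) holds for each outcome, the arrival order may be chosen by an adversary who sees all the entries and labels.

### 2.2 Tightness of the Analysis

If we keep the binomial tail instead of estimating it, inequality (2) gives the algorithm's true loss up to a factor of $4$.

**Theorem 2.3.** *Let $k-\ell$ be even, $\tau=(\ell+k)/2$ and $q=\Pr[\mathrm{Bin}(\tau+k-1,\tfrac12)\ge k]$. The worst-case ratio of $\mathtt{ALG}^\tau$, over all $n$ and $D$, lies between $1-4q$ and $1-q$.*

*Proof.* (Lower bound.) Let $S_j$ be a sum of $j$ independent fair signs and let $h=d+1$, so that $q=\Pr[S_{\tau+k-1}\ge h]$. For $j\equiv h\pmod 2$,
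$$\Pr[S_{j+2}\ge h]-\Pr[S_j\ge h]=\tfrac14\big(\Pr[S_j=h-2]-\Pr[S_j=h]\big)\ge0,$$
because $|h-2|\le h$.

The number of signs in $\Delta_m$ has the parity of $m$. The two values of $m$ in Lemma 2.2 are $2\tau-1\pm d$. Both have the parity of $h$ and are at most $\tau+k-1$. So each case in that lemma has probability at most $q$, and (2) gives the ratio $1-4q$.

(Upper bound.) We use the classical example of a rare large award that arrives last. Let $D_1,\dots,D_{n-1}$ be uniform on $[0,1]$. Let $D_n$ give $n^2$ with probability $1/n$, and $0$ otherwise. Then $\mathbb E[\mathrm{top}^\ell(\mathbf v)]\ge n$.

Let $F$ be the event that at least $k$ of the $\tau+k-1$ highest entries of the first $n-1$ pairs are awards. These $2n-2$ entries are in uniformly random order and half of them are awards, so $\Pr[F]\to q$ as $n\to\infty$.

If $F$ occurs and $s_n=0$, the algorithm accepts $k$ awards before $v_n$ arrives. Since $F$, $s_n$ and $v_n$ are independent,
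$$\mathbb E[\mathtt{ALG}^\tau]\le\ell+n\Big(1-\big(1-\tfrac1n\big)\Pr[F]\Big).$$
Divide by $n$ and let $n\to\infty$. ∎

## 3 $\ell$-out-of-$k$ Secretaries

Assume $k\ge8\ell$. For smaller $k$ the secretary bound of [EFN18] is vacuous. Set
$$z=\frac{k-8\ell}{2+2\ln\ell},\qquad t_r=\frac{r}{2e\ell}\,e^{-z/r}\quad(1\le r\le\ell).$$
The *arrival rank* of the $i$-th element is its rank among the first $i$ elements. Rank $1$ is the highest, and ties are broken by random labels.

**Algorithm.** Call the $i$-th element a *candidate* if its arrival rank $r$ satisfies $r\le\ell$ and $i>nt_r$. Accept the first $k$ candidates.

The rule and the formula for $t_r$ are from [EFN18]. We shift the index by one, since there the $r$-th cutoff admits rank $r+1$. A union bound then replaces the hypergeometric estimates of that paper.

**Theorem 3.1.** *For $n\ge k\ge8\ell$, the algorithm accepts all of the $\ell$ highest elements with probability at least $1-e^{-z}-e^{-k/6}$. It therefore has this competitive ratio.*

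*Proof.* Suppose that one of the $\ell$ highest elements is not a candidate, and let $r\le\ell$ be its arrival rank. Then $r$ of the $\ell$ highest elements lie in the first $\lfloor nt_r\rfloor$ positions. The probability that this happens for some $r$ is at most
$$\sum_{r=1}^{\ell}\binom{\ell}{r}t_r^{\,r}\le\sum_{r=1}^{\ell}\Big(\frac{e\ell t_r}{r}\Big)^r=e^{-z}\sum_{r=1}^{\ell}2^{-r}\le e^{-z}.$$

The only other way to fail is for the number $C$ of candidates to exceed $k$. The arrival ranks are independent, and the $i$-th is uniform on $[i]$. So $C$ is a sum of independent indicators, and
$$\mathbb E[C]\le\sum_{r=1}^{\ell}\ \sum_{nt_r<i\le n}\frac1i\le\sum_{r=1}^{\ell}\Big(1+\ln\frac1{t_r}\Big)=(2+\ln2)\ell+\ln\frac{\ell^\ell}{\ell!}+z\sum_{r=1}^{\ell}\frac1r.$$
Since $\ell^\ell/\ell!\le e^\ell$, this is at most $4\ell+z(1+\ln\ell)=k/2$. By Markov's inequality and independence,
$$\Pr[C>k]\le2^{-k}\,\mathbb E[2^C]\le2^{-k}e^{\mathbb E[C]}\le2^{-k}e^{k/2}\le e^{-k/6}.\qquad∎$$
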